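\documentclass[11pt]{amsart}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\left\Vert #1 \right\Vert}
\renewcommand{\vec}[1]{\mathbf{#1}}

\title{TV homogenization without labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Homogenization replaces $n$ independent, non-identical observations by i.i.d.\ draws from their average law. It is known to increase total variation by at most a constant factor. We determine what remains of this inequality when the original observations are unlabeled, so that only their histogram is seen. On any measurable space, if the homogenized distance is $\delta>0$, then the unlabeled distance is at least $c\delta/\min(r,\ell(\delta))$. Here $c$ is universal, $\ell(\delta)$ grows like $\log(1/\delta)/\log\log(1/\delta)$, and $r\le n$ is a crossing number, at most twice the number of distinct laws on either side. This order is optimal for all $n$, $r$ and $\delta$, already for Bernoulli laws.

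The crossing number also governs the distance between two arbitrary Poisson binomials. We extend Kontorovich's functional $\Phi$ from dominating pairs to all pairs. The extension is within a factor $C^r$ of the TV distance and is polynomially equivalent to it uniformly in $n$ and $r$, which answers his question on topological equivalence. A second explicit functional is accurate to within a factor of order $\sqrt{\min(r,\log(2/\TV))}$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\vec P=(P_1,\dots,P_n)$ be probability measures on a measurable space $\Omega$, and let $X_i\sim P_i$ be independent. There are two ways to forget which observation came from which law. The first acts on the data: permute the $X_i$ uniformly at random, and call the resulting law $\Sh(\vec P)$. For finite $\Omega$ this amounts to reporting the histogram. For $P_i=\Ber(p_i)$ it amounts to reporting the \emph{Poisson binomial} sum $S_{\vec p}=\sum_iX_i$. The second, \emph{homogenization}, acts on the parameters: replace every $P_i$ by $\bar P=\frac1n\sum_iP_i$. For two such vectors $\vec P,\vec Q$, put
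\begin{equation}\label{eq:eps-delta}
\eps:=\TV(\Sh(\vec P),\Sh(\vec Q)),
\qquad
\delta:=\TV(\bar P^{\otimes n},\bar Q^{\otimes n}).
\end{equation}
The labeled distance $\TV(\bigotimes_iP_i,\bigotimes_iQ_i)$ is at least $\eps$ by data processing. Kontorovich proved that it is also at least a constant times $\delta$, first for Bernoulli laws \cite{K1} and then in general \cite{K2}. His proofs use the labels. In \cite{K1}, for instance, the coordinates with $p_i\ge q_i$ and those with $p_i<q_i$ are summed separately.

This paper compares the two operations with each other. Is an anonymous heterogeneous sample as informative as an i.i.d.\ sample from the pooled population, in the sense that $\eps\gtrsim\delta$? In general it is not. If the $q_i$ are distinct and lie in $(0,1)$, then the generating function of $S_{\vec q}$ has simple negative roots. For small $\eps$, adding $\eps(z^n-1)$ to it therefore produces another Poisson binomial. The law moves by $\eps$, while the mean moves by $n\eps$.

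This example needs two things: the parameter vectors cross many times, and the distance is very small. We show that every counterexample needs both, and we find the exact order of the loss. The same analysis gives two-sided estimates on $\TV(S_{\vec p},S_{\vec q})$ for all pairs $\vec p,\vec q$. The estimates of \cite{K1} are two-sided only when $p_i\ge q_i$ for every $i$.

\medskip\noindent\textbf{Notation.}
We write $\TV(P,Q)=\sup_E|P(E)-Q(E)|$ and $Pf=\int f\dd P$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive universal constants. For a polynomial $g$, $\nrm{g}_1$ is the sum of the moduli of its coefficients. For $\vec p\in[0,1]^n$, the sum $S_{\vec p}$ has mean $\mu_{\vec p}$, variance $\sigma_{\vec p}^2$ and generating function $G_{\vec p}(z)=\prod_i(1+p_i(z-1))$. Thus $2\TV(S_{\vec p},S_{\vec q})=\nrm{G_{\vec p}-G_{\vec q}}_1$. For $0<\delta\le1$, let
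\[
\ell(\delta):=\min\{k\in\{1,2,\dots\}:k^{-k}\le\delta\},
\]
so that $\ell(\delta)\sim\log(1/\delta)/\log\log(1/\delta)$ as $\delta\to0$.

For $\vec a,\vec b\in\R^n$, define
\[
m_d(\vec a,\vec b):=\sum_{i=1}^n(a_i^d-b_i^d),
\qquad
\xi(t):=\#\{i:a_i>t\}-\#\{i:b_i>t\}.
\]
The \emph{crossing number} $r(\vec a,\vec b)$ is the number of runs of constant sign of $\xi$, zeros being ignored. Suppose that both vectors are sorted increasingly. Then $\xi$ is the sum of the signed indicators of the half-open intervals between $a_i$ and $b_i$, and two such intervals of opposite signs are disjoint and appear in the order of their indices. So $r(\vec a,\vec b)$ is also the number of sign runs among the nonzero differences $a_i-b_i$. For vectors of measures, put
\[
r(\vec P,\vec Q):=\sup_f\,r\bigl((P_if)_{i\le n},(Q_if)_{i\le n}\bigr),
\]
where $f$ ranges over bounded measurable real functions. For Bernoulli laws this is $r(\vec p,\vec q)$. Coordinates with $P_i=Q_i$ do not affect $\xi$, and we have the following bounds.
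\begin{enumerate}
\item[(R1)] $r\le\#\{i:P_i\ne Q_i\}\le n$.
\item[(R2)] $r\le1$ if all $P_i-Q_i$ are nonnegative multiples of one signed measure. This covers the dominating Bernoulli pairs $\vec p\ge\vec q$.
\item[(R3)] $r\le2K$ if the set $\{Q_i:P_i\ne Q_i\}$ has at most $K$ elements, whatever the $P_i$ are.
\end{enumerate}
For (R3), note that $\xi\le0$ below the smallest $b_i$, that $\xi\ge0$ above the largest, and that $\xi$ is nonincreasing between consecutive values of $\vec b$.

\medskip\noindent\textbf{Main results.}
The homogenization inequality without labels takes the following form.

\begin{theorem}\label{thm:main}
Let $\vec P,\vec Q$ be vectors of $n$ probability measures on any measurable space, and let $\delta$ in \eqref{eq:eps-delta} be positive. Then
\[
\TV(\Sh(\vec P),\Sh(\vec Q))\ \ge\ \frac{c\,\delta}{\min\bigl(r(\vec P,\vec Q),\,\ell(\delta)\bigr)},
\qquad c=\frac1{7000}.
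\]
Moreover, the separation $c\delta/\ell(\delta)$ is achieved by a permutation-invariant randomized test that depends only on $n$, $\bar P$ and $\bar Q$.
\end{theorem}

The bound has the correct order over the whole range of parameters.

\begin{theorem}\label{thm:sharp}
For all integers $1\le r\le n$ and all $0<\delta\le1$, there are $\vec p,\vec q\in[0,1]^n$ with $r(\vec p,\vec q)\le r$ such that
\[
\TV(\Bin(n,\bar p),\Bin(n,\bar q))=\delta,
\qquad
\TV(S_{\vec p},S_{\vec q})\le\frac{22\,\delta}{\min(r,\ell(\delta))}.
\]
\end{theorem}

In several natural situations $r$ is bounded, and the inequality of \cite{K1,K2} survives the removal of the labels.

\begin{corollary}\label{cor:iid}
We have $\eps\gtrsim\delta$ if $Q_1=\dots=Q_n$, if $\vec P$ and $\vec Q$ differ in one coordinate, or under the hypothesis of \textup{(R2)}. Furthermore, on every measurable space, $\bar P^{\otimes n}$ is a nearest i.i.d.\ law to $\Sh(\vec P)$ up to a universal factor:
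\[
\TV(\Sh(\vec P),\bar P^{\otimes n})\ \lesssim\ \inf_Q\TV(\Sh(\vec P),Q^{\otimes n}).
\]
\end{corollary}

\begin{proof}
In each of the three cases $r\le2$. The first case gives $\TV(\bar P^{\otimes n},Q^{\otimes n})\lesssim\TV(\Sh(\vec P),Q^{\otimes n})$ for every $Q$, and the triangle inequality gives the last claim.
\end{proof}

We turn to two-sided estimates. For dominating pairs, \cite{K1} shows that $\TV(S_{\vec p},S_{\vec q})$ is of order
\[
\Phi(\vec p,\vec q)=\min\Bigl(1,\ (1+\sigma_{\vec p}^2)^{-1/2}\sum_i|p_i-q_i|\Bigr).
\]
That paper asks for a version of $\Phi$ that is topologically equivalent to $\TV$ on all pairs, meaning that the two tend to zero along the same sequences. We propose
\[
\Phi^*(\vec p,\vec q):=\min\left(1,\ \sup_{d\ge1}\
\frac{\bigl|\sum_i(p_i^d-q_i^d)\bigr|}{2^{d-1}\,(1+\sigma_{\vec p}^2/d)^{d/2}}\right).
\]
For dominating pairs, $\Phi^*=\Phi$ exactly. Indeed, in that case $0\le m_d\le d\,m_1\le2^{d-1}m_1$, and $(1+\sigma_{\vec p}^2/d)^{d}$ is nondecreasing in $d$.

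\begin{theorem}\label{thm:Phi}
Let $\vec p,\vec q\in[0,1]^n$, and write $r=r(\vec p,\vec q)$ and $\Phi^*=\Phi^*(\vec p,\vec q)$. Then
\begin{equation}\label{eq:Phi-r}
C^{-r}\,\Phi^*\ \le\ \TV(S_{\vec p},S_{\vec q})\ \le\ C^{r}\,\Phi^*.
\end{equation}
Uniformly in $n$ and $r$,
\begin{equation}\label{eq:Phi-poly}
(\Phi^*)^{15}\ \lesssim\ \TV(S_{\vec p},S_{\vec q})\ \lesssim\ (\Phi^*)^{1/9}.
\end{equation}
In particular, $\Phi^*$ is topologically equivalent to $\TV$.
\end{theorem}

By Lemma~\ref{lem:moments} below, \eqref{eq:Phi-r} remains true, with a larger $C$, when the supremum is restricted to $d\le r$. So if $\vec q$ has $K$ distinct entries, the first $2K$ moments determine the distance from $S_{\vec q}$ to any $S_{\vec p}$, up to a factor depending only on $K$. For $r\le2$, which includes every comparison with a binomial, the estimate reads
\begin{equation}\label{eq:r2}
\TV(S_{\vec p},S_{\vec q})\asymp\min\left(1,\
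\frac{|\mu_{\vec p}-\mu_{\vec q}|}{\sqrt{1+\sigma_{\vec p}^2}}
+\frac{|\sigma_{\vec p}^2-\sigma_{\vec q}^2|}{1+\sigma_{\vec p}^2}\right).
\end{equation}

A much tighter estimate is available if one accepts a maximization over one angle. Define
\[
\Psi(\vec p,\vec q):=\max_{|z|=1}\,\Bigl|\prod_i(1-p_i+p_iz)-\prod_i(1-q_i+q_iz)\Bigr|.
\]

\begin{theorem}\label{thm:Psi}
For $\vec p,\vec q\in[0,1]^n$ with $\Psi=\Psi(\vec p,\vec q)>0$ and $r=r(\vec p,\vec q)$,
\[
\tfrac12\Psi\ \le\ \TV(S_{\vec p},S_{\vec q})\ \lesssim\ \Psi\sqrt{\min\bigl(r,\log(4/\Psi)\bigr)}.
\]
Neither term of the minimum can be improved: for every $n=2^k$ with $k\ge1$, there is a pair with $\max(r,\log(4/\Psi))\lesssim n$ and $\TV(S_{\vec p},S_{\vec q})\ge\Psi\sqrt n/4$.
\end{theorem}

The lower bounds involving $r$ share one mechanism. The log-ratio of the two generating functions is analytic, and it is small on a real slice when the TV distance is small. With $r$ crossings, its first $r$ Taylor coefficients control all the others, so it obeys the inequalities that one expects of a polynomial of degree $r$. The upper bounds rest on an exact expansion of $G_{\vec p}-G_{\vec q}$ with only $r$ terms (Lemma~\ref{lem:expansion}).

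\medskip\noindent\textbf{Remark and open problems.}
Some dependence on $r$ in \eqref{eq:Phi-r} is unavoidable. For the pairs built in Theorem~\ref{thm:sharp}, the term $d=1$ of $\Phi^*$ already exceeds $\TV$ by an unbounded factor. We have not optimized the constants or the exponents in \eqref{eq:Phi-poly}, and we do not address the two conjectures of \cite{K1} on optimal constants. Theorems~\ref{thm:Phi} and~\ref{thm:Psi} concern Bernoulli summands only. We do not know a two-sided analogue of \eqref{eq:Phi-r} on general spaces whose constants depend on $r$ alone.

\medskip\noindent\textbf{Related work.}
The labeled inequality of \cite{K1,K2} was extended in \cite{K3}, which characterizes the $f$-divergences that satisfy it. Labeled TV distances are now known up to constants: see Smirnov \cite{Smirnov} for Bernoulli products, and Avital, Kontorovich, Vershynin and Zou \cite{AKVZ} for general ones. The formula of \cite{AKVZ} makes $\delta$ explicit, and our Lemma~\ref{lem:linear} is a dual form of its upper bound for i.i.d.\ products. That paper also treats heterogeneous histograms, but only under a common exponential tilt, where the histogram is a sufficient statistic.

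Han and Niles-Weed \cite{HNW} bound the distance between $\Sh(\vec P)$ and $\bar P^{\otimes n}$. Such bounds compare $\eps$ with $\delta$ up to an additive error, while ours are multiplicative. Chen and Wang \cite{CW} study error exponents for anonymous testing with a fixed number of types.

Two-sided bounds for the mean-matched Poisson and binomial approximations of $S_{\vec p}$ are due to Barbour and Hall \cite{BH} and to Ehm \cite{Ehm}. The order of Ehm's bound is a special case of \eqref{eq:r2}. Upper bounds through moments appear in \cite{Roos,DP}. In \cite{K1}, an estimate of a different form is credited to Tasto and described as topologically equivalent to $\TV$. The logarithmic upper bound in Theorem~\ref{thm:Psi} uses the localization in space and frequency exploited by Diakonikolas, Kane and Stewart \cite{DKS}. What we add there is the bound in terms of $r$ and the matching examples.

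Several tools are classical. Interpolation at sign changes comes from the theory of Chebyshev systems \cite{KS}. Bounding derivatives through a growth ratio is the idea behind Bernstein classes \cite{RY}. The complexification of polynomials is as in \cite{MST}, and the exponential moment bound is Bennett's \cite{Bennett}. The moves in Lemma~\ref{lem:expansion} extend the two-coordinate variations of Hoeffding \cite{Hoeffding}. The interpolation in Lemma~\ref{lem:linear} and the use of \cite{BCV} follow \cite{K1}.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}

We begin with two lemmas that will also be needed for Theorem~\ref{thm:Phi}.

\begin{lemma}\label{lem:moments}
Let $r\ge1$, let $\vec a,\vec b\in[-1,1]^n$ satisfy $r(\vec a,\vec b)\le r$, and write $m_d=m_d(\vec a,\vec b)$. Then for all $d\ge1$,
\[
|m_d|\le10^r(3/2)^{d-1}\max_{1\le j\le r}|m_j|.
\]
\end{lemma}

\begin{proof}
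We have $m_d=d\int_{-1}^1t^{d-1}\xi(t)\dd t$. The claim is trivial if $\xi=0$, and it weakens as $r$ grows, so assume $r(\vec a,\vec b)=r$. Let $A=\max_{j\le r}|m_j|$. Choose $t_1<\dots<t_{r-1}$ in $[-1,1]$ separating the runs of $\xi$, and put $v_j(t)=\prod_{l\le j}(t-t_l)$. Then $v_{r-1}\xi$ has constant sign. For $f(t)=t^{d-1}$, Newton's interpolation formula reads
\[
f(t)=\sum_{j=0}^{r-2}f[t_1,\dots,t_{j+1}]\,v_j(t)+f[t_1,\dots,t_{r-1},t]\,v_{r-1}(t).
\]
A divided difference of $f$ of order $j$ with nodes in $[-1,1]$ has modulus at most $\binom{d-1}{j}$. Since $\nrm{v_j}_1\le2^j$, we have $|\int v_j\xi|\le2^jA$ for $j<r$. Also $\int|v_{r-1}\xi|=|\int v_{r-1}\xi|$. Hence
\[
|m_d|\le d\sum_{j=0}^{r-1}\binom{d-1}{j}2^jA\le d\,10^{r-1}(6/5)^{d-1}A.
\]
Finally, $d(4/5)^{d-1}\le10$.
\end{proof}

\begin{lemma}\label{lem:two-const}
Let $h$ be holomorphic near the closed unit disc. Suppose that $|h|\le B$ on the disc and $|h|\le\eta$ on $[-1,1]$, where $0<\eta\le B$. Then
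\[
\max_{|\zeta|\le1/2}|h(\zeta)|\le\eta^{1/3}B^{2/3},
\qquad
|h'(0)|\le4\eta\,\bigl(1+\log(B/\eta)\bigr).
\]
\end{lemma}

\begin{proof}
On the upper half-disc, the bounded harmonic function $\omega(\zeta)=\frac2\pi\arg\frac{1+\zeta}{1-\zeta}$ equals $0$ on the diameter and $1$ on the arc. It satisfies $\omega(\zeta)\le\frac4\pi\arctan|\zeta|\le\frac43|\zeta|$. The maximum principle for $\log|h|$, applied on each half-disc, gives
\[
|h(\zeta)|\le\eta\,(B/\eta)^{4|\zeta|/3}.
\]
This contains the first claim. The second follows from Cauchy's estimate on the circle of radius $1/(1+\log(B/\eta))$, since $e^{4/3}<4$.
\end{proof}

We will also use an elementary fact about the logarithm. If $h$ is continuous on a connected set and vanishes at some point of it, then
\begin{equation}\label{eq:log}
\sup|e^{-h}-1|\le x\le\tfrac12\quad\Longrightarrow\quad\sup|h|\le2x.
\end{equation}

Put $M=(\bar P+\bar Q)/2$. For bounded measurable complex functions $f$, define
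\[
\nrm{f}_*:=\max\Bigl(\sup|f|,\ \sqrt{nM|f|^2}\Bigr).
\]
This norm is monotone in $|f|$. Let
\[
\Gamma:=\sup\bigl\{n(\bar Pf-\bar Qf):\ f\text{ real},\ \nrm f_*\le1\bigr\}.
\]

\begin{lemma}\label{lem:linear}
We have $\delta\le2\Gamma$.
\end{lemma}

\begin{proof}
For $|t|\le1$, let $M_t=M+t(\bar P-\bar Q)/2$. This is a probability measure, and $M_t\ge(1-|t|)M$. Fix an event $E\subseteq\Omega^n$ and $|t|<1$. Let $g_i(x)$ be the $M_t^{\otimes n}$-probability of $E$ when coordinate $i$ is frozen at $x$, minus $M_t^{\otimes n}(E)$. With $g=\frac1n\sum_ig_i$,
\[
\frac{\mathrm d}{\mathrm dt}M_t^{\otimes n}(E)=\frac n2(\bar Pg-\bar Qg).
\]
The functions $g_i(x_i)$ are the projections of the centered indicator of $E$ onto mutually orthogonal subspaces of $L^2(M_t^{\otimes n})$. By convexity and Bessel's inequality, $nM_tg^2\le\sum_iM_tg_i^2\le\frac14$. Since $|g|\le1$, it follows that $\nrm g_*\le(1-|t|)^{-1/2}$. Therefore
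\[
|\bar P^{\otimes n}(E)-\bar Q^{\otimes n}(E)|\le\frac\Gamma2\int_{-1}^1\frac{\mathrm dt}{\sqrt{1-|t|}}=2\Gamma.\qedhere
\]
\end{proof}

We now prove the two bounds of the theorem separately.

\medskip\noindent{\em The bound in terms of $\ell=\ell(\delta)$.}
By Lemma~\ref{lem:linear}, there is a real $f$ with $\nrm f_*\le1$ and $\gamma:=n(\bar Pf-\bar Qf)\ge\delta/3$. It can be chosen from $n,\bar P,\bar Q$ alone. Let $Z=\sum_if(X_i)$. Since $|f|\le1$ and $n\bar Pf^2\le2$, for real $\lambda$ we have
\[
\E_{\vec P}\,e^{\lambda(Z-n\bar Pf)}
\le\exp\bigl(n\bar P(e^{\lambda f}-1-\lambda f)\bigr)
\le\exp(2e^{|\lambda|}).
\]
The analogous bound holds under $\vec Q$. Take $R=30\ell$ and $|\lambda|=\log R$. Using $x_+\le e^{|\lambda|x}$, we find that both $\E_{\vec P}(Z-n\bar Pf-R)_+$ and $\E_{\vec Q}(n\bar Qf-R-Z)_+$ are at most
\[
(e^2/R)^R\le4^{-30}\ell^{-\ell}\le\delta/12.
\]
Let $\tilde Z$ be $Z$ clipped to the interval $[n\bar Qf-R,\ n\bar Pf+R]$. Then
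\[
\E_{\vec P}\tilde Z-\E_{\vec Q}\tilde Z\ge\gamma-\delta/6\ge\gamma/2.
\]
Rescaling $\tilde Z$ to $[0,1]$ gives a permutation-invariant randomized test. Its acceptance probabilities under $\vec P$ and $\vec Q$ differ by at least
\[
\frac{\gamma}{2(2R+\gamma)}\ge\frac{\delta/3}{2(60\ell+1/3)}\ge\frac{\delta}{362\,\ell}.
\]
This proves the last assertion of the theorem. It also shows that $\eps\ge\delta/(362\ell)>0$.

\medskip\noindent{\em The bound in terms of $r=r(\vec P,\vec Q)$.}
Since $\bar P\ne\bar Q$, we have $r\ge1$. We may assume $\eps\le1/6$, as the claim is trivial otherwise. For bounded complex $\psi$, put $m_d(\psi)=\sum_i\bigl((P_i\psi)^d-(Q_i\psi)^d\bigr)$. When $\nrm\psi_*<1$, define
\[
\Lambda(\psi):=\sum_i\bigl(\log(1+P_i\psi)-\log(1+Q_i\psi)\bigr)
=\sum_{d\ge1}\frac{(-1)^{d-1}}{d}\,m_d(\psi).
\]
Let
\[
A:=\max_{j\le r}\ \sup\{|m_j(f)|: f\text{ real},\ \nrm f_*\le1\},
\qquad\eta:=6\eps,
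\qquad B:=\max(\eta,10^rA).
\]
Note that $A\le2n$ is finite. If $\nrm g_*\le1/7$, then $\nrm{e^{\ii g}-1}_*\le1/6$, and we put $L(g):=\Lambda(e^{\ii g}-1)$. We claim that on this ball,
\begin{equation}\label{eq:L}
|L(g)|\le B\ \text{ for complex }g,
\qquad
|L(g)|\le\eta\ \text{ for real }g.
\end{equation}

To prove the first bound, fix a complex $\psi$. The function $t\mapsto m_d(\Re(e^{\ii t}\psi))$ is a trigonometric polynomial, and its coefficient of $e^{\ii dt}$ is $2^{-d}m_d(\psi)$. Lemma~\ref{lem:moments} and homogeneity bound its values by $10^r(3/2)^{d-1}A\nrm\psi_*^d$. Hence $|m_d(\psi)|\le10^rA\,(3\nrm\psi_*)^d$. Summing over $d$ gives $|\Lambda(\psi)|\le10^rA$ whenever $\nrm\psi_*\le1/6$.

To prove the second bound, let $g$ be real. The statistic $\exp(\ii\sum_ig(X_i))$ is permutation-invariant and has modulus one, so
\[
\Bigl|\prod_iP_ie^{\ii g}-\prod_iQ_ie^{\ii g}\Bigr|\le2\eps.
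\]
Also,
\[
\Bigl|\prod_iP_ie^{\ii g}\Bigr|\ge\prod_i\Bigl(1-\tfrac12P_ig^2\Bigr)\ge1-\tfrac n2\bar Pg^2\ge\tfrac{48}{49}.
\]
Thus $|e^{-L(g)}-1|\le3\eps\le\frac12$. Applying \eqref{eq:log} on the segment from $0$ to $g$ completes the proof of \eqref{eq:L}.

Next we bound $B/\eta$ in terms of $r$ alone. For complex $g$ with $\nrm g_*\le1/21$, apply Lemma~\ref{lem:two-const} to $h(\zeta)=L(\Re g+2\zeta\Im g)$ at $\zeta=\ii/2$. This gives $|L(g)|\le\eta^{1/3}B^{2/3}$. If $\nrm\psi_*\le1/22$, then $g=-\ii\log(1+\psi)$ has norm at most $1/21$, and so
\[
|\Lambda(\psi)|\le\eta^{1/3}B^{2/3}.
\]
For real $f$ with $\nrm f_*\le1$, Cauchy's estimate for $\zeta\mapsto\Lambda(\zeta f)$ now gives $|m_j(f)|\le j\,22^j\eta^{1/3}B^{2/3}$. Hence $A\le44^r\eta^{1/3}B^{2/3}$. Whichever term attains the maximum that defines $B$, we conclude that $B\le440^{3r}\eta$. Thus $\log(B/\eta)\le19r$.

Finally, apply Lemma~\ref{lem:two-const} to $h(\zeta)=L(\zeta f/7)$, where $f$ is real and $\nrm f_*\le1$. Since $h'(0)=\ii\,n(\bar Pf-\bar Qf)/7$, we obtain
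\[
\Gamma\le7\cdot4\eta\cdot20r=3360\,r\eps.
\]
By Lemma~\ref{lem:linear}, $\delta\le6720\,r\eps$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Every sufficiently small signed measure of total mass zero on $\{0,\dots,d\}$ is a difference of two Poisson binomials. The next lemma says how small is enough.

\begin{lemma}\label{lem:realize}
Let $1\le a\le d$, and put $q_i=a/(2d+2i)$ for $1\le i\le d$. Let $g$ be a real polynomial of degree at most $d$ with $g(1)=0$ and $\nrm g_1<(a/(110d))^d$. Then $G_{\vec q}+g=G_{\vec p}$ for some $\vec p\in(0,a/(2d))^d$.
\end{lemma}

\begin{proof}
For $0\le j\le d$, let $z_j=1-(2d+2j+1)/a$. Then
\[
G_{\vec q}(z_j)=\prod_{i=1}^d\frac{2(i-j)-1}{2d+2i}.
\]
This number has sign $(-1)^j$, and its modulus is at least
\[
\frac{j!\,(d-j)!}{(4d)^d}\ge\frac{d!}{(8d)^d}\ge22^{-d}.
\]
On the other hand, $|g(z_j)|\le\nrm g_1(5d/a)^d<22^{-d}$. So $G_{\vec q}+g$ has a root between each pair of consecutive points $z_j$. Write these $d$ roots as $1-1/p_i$; then $0<p_i<a/(2d+1)$. The polynomial $G_{\vec q}+g$ has degree at most $d$ and takes the value $1$ at $z=1$, so it equals $G_{\vec p}$.
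\end{proof}

Write $\ell=\ell(\delta)$. If $\ell\le5$, take $\vec q=\vec 0$ and a constant vector $\vec p$ with $1-(1-\bar p)^n=\delta$. Then $r(\vec p,\vec q)=1$ and $\TV(S_{\vec p},S_{\vec q})=\delta$, which suffices.

If $\ell\ge6$, let $d=\min(r,\lfloor\ell/6\rfloor)$, so that $d\ge\min(r,\ell)/11$. Put $\eps_0=(110d)^{-d}/4$. For $0\le\eps\le\eps_0$, apply Lemma~\ref{lem:realize} with $a=1$ and $g(z)=\eps(z^d-1)$, and pad both vectors with $n-d$ zeros. The resulting pair satisfies
\[
r(\vec p,\vec q)\le d,\qquad\TV(S_{\vec p},S_{\vec q})=\eps,\qquad n(\bar p-\bar q)=d\eps,\qquad n\bar p\le\tfrac12.
\]
Its homogenized distance $\delta(\eps)$ is continuous in $\eps$ and vanishes at $\eps=0$. Comparing the two binomials at the point $0$ gives
\[
\delta(\eps)\ge(1-\bar q)^n-(1-\bar p)^n\ge n(\bar p-\bar q)(1-\bar p)^{n-1}\ge d\eps/2.
\]
Since $\ell-1\ge5d$, the definition of $\ell$ gives $\delta<(5d)^{-5d}\le d\eps_0/2$. Hence $\delta(\eps)=\delta$ for some $\eps\le\eps_0$. For this value, $\eps\le2\delta/d\le22\delta/\min(r,\ell)$. \qed

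\subsection{Proof of Theorem \ref{thm:Phi}}

If $\vec p$ is a permutation of $\vec q$, then $\Phi^*$ and the TV distance both vanish. We therefore assume $r\ge1$, so that $\Psi$ and $\Phi^*$ are positive. In this subsection and the next, write
\[
\mu=\mu_{\vec p},\quad\sigma=\sigma_{\vec p},\quad m_d=m_d(\vec p,\vec q),\quad
s_d=(1+\sigma^2/d)^{-1/2},\quad w_d=s_d^{\,d}.
\]
The sequence $s_d$ is nondecreasing and at most $1$, and $w_d$ is nonincreasing. In this notation, $\Phi^*=\min(1,\sup_d2^{1-d}w_d|m_d|)$.

\medskip\noindent{\em Lower bounds.}
Since $\Psi\le2\TV(S_{\vec p},S_{\vec q})$, it is enough to prove that
\begin{equation}\label{eq:lower}
\Phi^*\le C^r\Psi
\qquad\text{and}\qquad
\Phi^*\lesssim\Psi^{1/15}.
\end{equation}
For $|u|<1$, let
\[
\Lambda(u)=\sum_i\bigl(\log(1+p_iu)-\log(1+q_iu)\bigr)=\sum_{d\ge1}\frac{(-1)^{d-1}}d\,m_du^d.
\]
Fix an integer $k\ge1$ with $e^k\Psi\le\frac12$, and put $s=s_k$ and $\eta=2e^k\Psi$. We first show that if $B\ge\eta$ bounds $|\Lambda|$ on the disc $|u|\le s/2$, then
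\begin{equation}\label{eq:coef}
|m_j|\,s^j\le14^j\,\eta^{1/3}B^{2/3}\qquad\text{for all }j\ge1.
\end{equation}
Let $h(\zeta)=\Lambda(e^{\ii s\zeta/3}-1)$. Since $e^{s/3}-1\le s/2$, we have $|h|\le B$ on the unit disc. For real $\theta$ with $|\theta|\le s/3$,
\begin{equation}\label{eq:modulus}
|G_{\vec p}(e^{\ii\theta})|^2=\prod_i\bigl(1-4p_i(1-p_i)\sin^2(\theta/2)\bigr)\ge e^{-2\sigma^2\theta^2}\ge e^{-2k}.
\end{equation}
Hence $|e^{-h}-1|\le e^k\Psi$ on $[-1,1]$, and \eqref{eq:log} gives $|h|\le\eta$ there. Every $u$ with $|u|\le s/7$ has the form $e^{\ii s\zeta/3}-1$ with $|\zeta|\le\frac12$. By Lemma~\ref{lem:two-const}, $|\Lambda(u)|\le\eta^{1/3}B^{2/3}$ for these $u$. Cauchy's estimate and $j\le2^j$ give \eqref{eq:coef}.

The first inequality in \eqref{eq:lower} is trivial if $e^r\Psi>\frac12$. Otherwise, take $k=r$ and $A=\max_{j\le r}|m_j|s^j$. By Lemma~\ref{lem:moments} and $s\le1$,
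\begin{equation}\label{eq:alld}
|m_d|\,s^{\min(d,r)}\le10^r(3/2)^{d-1}A\qquad\text{for all }d\ge1.
\end{equation}
Summing the series for $\Lambda$, we see that $B=\max(\eta,2\cdot10^rA)$ is allowed in \eqref{eq:coef}. This gives $A\le14^r\eta^{1/3}B^{2/3}$, and hence
\[
A\le B\le(2\cdot140^r)^3\eta\le C^r\Psi.
\]
Since $w_d\le s^{\min(d,r)}$, \eqref{eq:alld} also gives $\Phi^*\le10^rA$. This proves the first inequality.

For the second inequality we may assume $e\Psi\le\frac12$. Take $k=1$ and $\theta=s_1/3$. The argument above shows that $|\Lambda(e^{\ii\theta}-1)|\le1$, and with \eqref{eq:modulus} this gives $|G_{\vec q}(e^{\ii\theta})|\ge e^{-2}$. The product formula in \eqref{eq:modulus}, applied to $\vec q$, gives $|G_{\vec q}(e^{\ii\theta})|\le\exp(-2\sigma_{\vec q}^2\sin^2(\theta/2))$. Thus $\sigma_{\vec q}^2\lesssim1+\sigma^2$. Since $0\le t-t^d\le d\,t(1-t)$ on $[0,1]$, it follows that $|m_d-m_1|\lesssim d(1+\sigma^2)$. Consequently,
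\[
|\Lambda(u)-m_1\log(1+u)|\lesssim(1+\sigma^2)|u|^2\qquad\text{for }|u|\le\tfrac12.
\]
At $u=e^{\ii\theta}-1$ this gives $|m_1|\lesssim\sqrt{1+\sigma^2}$. Using $(1+\sigma^2)s_d^2\le d$, and $w_d\le2/(1+\sigma^2)$ for $d\ge2$, we obtain for every $d\ge1$
\[
\sup_{|u|\le s_d/2}|\Lambda(u)|\lesssim d,
\qquad
w_d|m_d|\lesssim d.
\]
If $e^d\Psi\le\frac12$, then \eqref{eq:coef} with $k=j=d$ yields $w_d|m_d|\lesssim20^d\Psi^{1/3}$, because $14e^{1/3}<20$. If $e^d\Psi>\frac12$, the same bound follows from $w_d|m_d|\lesssim d$. Since $d2^{-d}\lesssim10^{-d/4}$, we conclude that
\[
2^{1-d}w_d|m_d|\lesssim\min\bigl(10^d\Psi^{1/3},\,10^{-d/4}\bigr)\le\Psi^{1/15}.
\]
The last step uses $\min(x,y)\le x^{1/5}y^{4/5}$. This completes the proof of \eqref{eq:lower}.

\medskip\noindent{\em Upper bounds.}
Moving the parameters from $\vec p$ to $\vec q$ one at a time would lose the cancellations between coordinates. We move $j$ of them at a time, in a way that preserves the first $j-1$ power sums.

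\begin{lemma}\label{lem:expansion}
Sort $\vec p$ and $\vec q$ increasingly. One can pass from $\vec p$ to $\vec q$ in stages $j=r,r-1,\dots,1$, with stage $j$ leading from $\vec x^{(j)}$ to $\vec x^{(j-1)}$ through finitely many points of $[0,1]^n$, so that the following hold.
\begin{enumerate}
\item During stage $j$, the power sums of orders below $j$ are constant, and the power sum of order $j$ is monotone. In stage $1$, all coordinates move in the same direction.
\item We have
\begin{equation}\label{eq:expansion}
G_{\vec p}(z)-G_{\vec q}(z)=\sum_{j=1}^rc_j\,(z-1)^jR_j(z),
\qquad
|c_j|=\frac1j\,\bigl|m_j(\vec x^{(j)},\vec x^{(j-1)})\bigr|.
\end{equation}
Here $R_j$ is a convex combination of polynomials $G_{\vec y}$, and each such $\vec y$ arises by deleting $j$ coordinates from a point visited in stage $j$.
\item For every $j$, $r(\vec x^{(j)},\vec q)\le j$.
\end{enumerate}
\end{lemma}

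\begin{proof}
Let $\vec x$ be the current point, and let $I_i$ be the open interval between $x_i$ and $q_i$. Call it rising if $x_i<q_i$ and falling if $x_i>q_i$. At the start, every rising interval is disjoint from every falling one, because the vectors are sorted. Our moves only shrink intervals, so this remains true. The function $\xi$ of the pair $(\vec x,\vec q)$ therefore loses support but never reverses its sign at a point. In particular, $r(\vec x,\vec q)$ cannot increase, and while it stays constant, so does the sign of the last run of $\xi$.

Stage $j$ repeats the following move for as long as $r(\vec x,\vec q)=j$. Choose one interval from each run of $\xi$, and number the chosen intervals $I_1<\dots<I_j$. They are alternately rising and falling. If two of them share an endpoint, then it is the $x$-endpoint of both or the $q$-endpoint of both. Hence $h(t)=\prod_{l\le j}(t-x_l)$ does not vanish at any of $q_1,\dots,q_j$, and
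\[
\sgn h(q_l)=(-1)^{j-l}\sgn(q_l-x_l)=\sgn(q_j-x_j)=:\kappa
\qquad(1\le l\le j).
\]
The sign $\kappa$ is the same throughout the stage.

Let $\tau=\min_{l\le j}|h(q_l)|$. For $0<\tau'<\tau$, the polynomial $h-\kappa\tau'$ changes sign on every $I_l$. Letting $\tau'\to\tau$, we obtain
\[
h(t)-\kappa\tau=\prod_{l\le j}(t-x_l'),\qquad x_l'\in\overline{I_l}.
\]
The move replaces each $x_l$ by $x_l'$. By the choice of $\tau$, we have $x'_k=q_l$ for some $k,l\le j$. Then $q_l\in\overline{I_k}$, which forces $q_l=q_k$. So each move brings a new coordinate to its target, and the process terminates. This proves (3).

The move changes only the constant term of $h$. The elementary symmetric functions of $x_1,\dots,x_j$ of orders below $j$ are unchanged, and the one of order $j$ changes by $(-1)^{j-1}\kappa\tau$. By Newton's identities, the lower power sums are unchanged and the power sum of order $j$ changes by $j\kappa\tau$. This proves (1). The generating function changes by $(-1)^{j-1}\kappa\tau\,(z-1)^jG_{\vec y}(z)$, where $\vec y$ consists of the other $n-j$ coordinates. Summing over the moves proves (2). A stage with no moves has $c_j=0$.
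\end{proof}

\begin{lemma}\label{lem:smooth}
If $G$ is the generating function of a Poisson binomial with variance $v$, then $\nrm{(z-1)^jG}_1\le3^j(1+v/j)^{-j/2}$ for all $j\ge1$.
\end{lemma}

\begin{proof}
If $v\le j$, the trivial bound $2^j$ suffices. Otherwise, split the summands greedily into $j$ groups, each of variance at least $v/j-\frac14\ge v/(2j)$. A Poisson binomial with variance $v'>0$ has all its atoms bounded by $0.47/\sqrt{v'}$, by \cite[Theorem~1]{BCV}. Its law is unimodal, so its generating function $G'$ satisfies $\nrm{(z-1)G'}_1\le1/\sqrt{v'}$. Since $\nrm\cdot_1$ is submultiplicative,
\[
\nrm{(z-1)^jG}_1\le(2j/v)^{j/2}\le2^j(1+v/j)^{-j/2}.\qedhere
\]
\end{proof}

Both upper bounds are trivial unless $\Phi^*\le1/100$, which we now assume. The vector $\vec x^{(j)}$ has the same first $j$ power sums as $\vec p$. Therefore
\[
m_j(\vec x^{(j)},\vec x^{(j-1)})=m_j-m_j(\vec x^{(j-1)},\vec q).
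\]
The last term vanishes for $j=1$. For $j\ge2$, part (3) of Lemma~\ref{lem:expansion} and Lemma~\ref{lem:moments} bound its modulus by $15^{j-1}\max_{l<j}|m_l|$. Thus
\begin{equation}\label{eq:cj}
|c_j|\le15^j\max_{l\le j}|m_l|\le30^j\,\Phi^*/w_j.
\end{equation}

Along the path, the mean changes only in stage $1$, and by at most $|m_1|\le1+\sigma$. The variance equals $\sigma^2$ throughout the stages $j\ge3$. It changes by at most $|m_2|+15|m_1|$ in stage $2$, and by at most $|m_1|$ in stage $1$. As $\Phi^*\le1/100$, its total change is at most $0.18(1+\sigma^2)$. Deleting $j$ coordinates lowers the mean by at most $j$ and the variance by at most $j/4$. So every $\vec y$ that occurs in $R_j$ satisfies
\begin{equation}\label{eq:adm}
|\mu_{\vec y}-\mu|\le\sigma+2j,
\qquad
\tfrac12(\sigma^2-j)\le\sigma_{\vec y}^2\le2\sigma^2+1.
\end{equation}
The vectors $\vec p$ and $\vec q$ also satisfy \eqref{eq:adm}, with $j=1$.

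By \eqref{eq:adm}, $1+\sigma_{\vec y}^2/j\ge\frac12(1+\sigma^2/j)$. Lemma~\ref{lem:smooth} then gives $\nrm{(z-1)^jR_j}_1\le5^jw_j$. Let $T_j$ be the $\nrm\cdot_1$-norm of the $j$th term of \eqref{eq:expansion}. By \eqref{eq:cj},
\begin{equation}\label{eq:T1}
T_j\le150^j\,\Phi^*.
\end{equation}
Summing over $j\le r$ gives $\TV(S_{\vec p},S_{\vec q})\le150^r\Phi^*$, which completes the proof of \eqref{eq:Phi-r}.

For \eqref{eq:Phi-poly} we need a second bound on $T_j$, valid for $j\ge3$. Let $U$ be the monic Chebyshev polynomial of degree $j-2$ for the interval $[0,1]$, so that $|U|\le2\cdot4^{2-j}$ there. The polynomial $g(t)=t(t-1)U(t)$ is monic of degree $j$. The vectors $\vec x^{(j)}$ and $\vec x^{(j-1)}$ share their first $j-1$ power sums, and both have variance $\sigma^2$. Hence
\[
j|c_j|=\Bigl|\sum_ig(x_i^{(j)})-\sum_ig(x_i^{(j-1)})\Bigr|\le64\cdot4^{-j}\sigma^2.
\]
Lemma~\ref{lem:smooth} with exponent $2$, together with \eqref{eq:adm}, gives
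\[
\nrm{(z-1)^jR_j}_1\le2^{j-2}\nrm{(z-1)^2R_j}_1\le2^{j-2}\,\frac{18j}{j+\sigma^2}.
\]
So $T_j\le288\cdot2^{-j}$. Combining this with \eqref{eq:T1}, we have for every integer $k\ge2$
\[
\TV(S_{\vec p},S_{\vec q})\le150^k\,\Phi^*+144\cdot2^{-k}.
\]
With $k=2+\lfloor\log_{300}(1/\Phi^*)\rfloor$, the right side is $\lesssim(\Phi^*)^{\log2/\log300}\le(\Phi^*)^{1/9}$. \qed

\subsection{Proof of Theorem \ref{thm:Psi}}

Write $D(z)=G_{\vec p}(z)-G_{\vec q}(z)=\sum_kD_kz^k$. The lower bound is the inequality $\Psi\le\nrm D_1$. For the upper bound, \eqref{eq:lower} lets us assume $\Phi^*\le1/100$, since otherwise $\Psi\gtrsim1$. Put $b=\min(r,\lceil\log(4/\Psi)\rceil)$.

\medskip\noindent{\em A bound near the unit circle.}
We claim that for $z=e^{y+\ii\theta}$ with $|y|\le1$ and $|\theta|\le\pi$,
\begin{equation}\label{eq:annulus}
e^{-\mu y}|D(z)|\le C^b\,\Psi\exp\bigl(6\sigma^2y^2-\sigma^2\theta^2/56\bigr).
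\end{equation}
Consider any Poisson binomial, with generating function $G$, mean $\mu'$ and variance $v$. Exponential tilting by $y$ gives another Poisson binomial, whose variance lies between $v/e$ and $ev$. The upper variance bound gives $\log G(e^y)\le\mu'y+2vy^2$. The lower one, with the product formula in \eqref{eq:modulus}, gives $|G(z)|\le G(e^y)e^{-v\theta^2/14}$. So whenever $\vec y$ satisfies \eqref{eq:adm},
\begin{equation}\label{eq:single}
e^{-\mu y}|G_{\vec y}(z)|\le C^j\exp\bigl(5\sigma^2y^2-\sigma^2\theta^2/28\bigr).
\end{equation}
If $b=\lceil\log(4/\Psi)\rceil$, then $e^b\Psi\ge1$, and \eqref{eq:annulus} follows from \eqref{eq:single} for $\vec p$ and $\vec q$.

If $b=r$, we use \eqref{eq:expansion}. Put $\rho=\sqrt{y^2+\theta^2}$, so that $\rho^2\le11$ and $|z-1|\le e\rho$. By \eqref{eq:cj},
\[
|c_j||z-1|^j\le C^j\,\Phi^*\Bigl(1+\frac{\sigma^2\rho^2}{28j}\Bigr)^{j/2}\le C^j\,\Phi^*e^{\sigma^2\rho^2/56}.
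\]
Multiply by \eqref{eq:single}, sum over $j\le r$, and use $\Phi^*\le C^r\Psi$. This proves \eqref{eq:annulus}.

\medskip\noindent{\em Passing to the coefficients.}
Let $s=s_b$. Then $\sigma^2s^2\le b$ and $1/(1+\sigma)\le s\le1$. Parseval's identity and \eqref{eq:annulus}, with $y=\pm s$, give
\begin{equation}\label{eq:weighted}
\sum_kD_k^2\,e^{2s|k-\mu|}\le C^b\,\Psi^2s.
\end{equation}
On the unit circle, $|D(e^{\ii\theta})|\le\Psi\min(1,C^be^{-\sigma^2\theta^2/56})$. Integrating the square of this bound gives
\begin{equation}\label{eq:l2}
\sum_kD_k^2\lesssim\Psi^2\min(1,\sqrt b/\sigma)\lesssim\Psi^2s.
\end{equation}
Let $R=C'b/s$, where $C'$ is a large universal constant. Apply the Cauchy--Schwarz inequality with \eqref{eq:l2} on the range $|k-\mu|\le R$, and with \eqref{eq:weighted} on its complement. This yields
\[
\nrm D_1\lesssim\Psi\sqrt{Rs}+C^{b/2}\Psi e^{-sR}\lesssim\Psi\sqrt b,
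\]
which is the upper bound.

\medskip\noindent{\em Sharpness.}
Let $n=2^k$. The Rudin--Shapiro polynomial $W$ of degree $n/2-1$ has all coefficients $\pm1$ and satisfies $|W|\le\sqrt n$ on the unit circle \cite{Rudin}. Put $\beta=111^{-n}/n$, and apply Lemma~\ref{lem:realize} with $a=d=n$ and $g(z)=\beta(1-z)W(z^2)$. The polynomial $g$ has $n$ coefficients, each equal to $\pm\beta$. The resulting pair therefore satisfies
\[
\TV(S_{\vec p},S_{\vec q})=\beta n/2,
\qquad
\beta\sqrt n\le\Psi\le2\beta\sqrt n.
\]
Thus $\TV(S_{\vec p},S_{\vec q})\ge\Psi\sqrt n/4$, while $r\le n$ and $\log(4/\Psi)\lesssim n$. \qed

\end{document}
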